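# Finite energy and the limits of likelihood methods in quantum homodyne tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theorem of Artiles, Gill and Guţă for sieve maximum likelihood in quantum homodyne tomography assumes that the true state can be approximated in $\chi^2$ distance. We show that this excludes light squeezed by more than a factor two in variance, and we find the weakest condition on the state that serves for general sieves. For one mode and a uniformly random phase, three properties are equivalent: the state has finite mean photon number; maximum likelihood is strongly consistent on every increasing sieve which approximates the state in trace norm and has bracketing entropy $o(n)$; every prior with the state in its trace norm support is strongly consistent. At any state of infinite mean photon number, adding one thermal state to the number state sieves destroys consistency. The positive part rests on a universal bound for the Kullback–Leibler divergence between the homodyne distributions of two states, which is linear in the mean photon number of the first and the median photon number of the second. The equivalence persists for detectors of any known positive efficiency.

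## 1. Introduction

Since the experiment of Smithey et al. (1993), physicists have been able to reconstruct the quantum state of a pulse of light by measuring its field at many different phases. A standard way of turning these measurements into a density matrix, going back to Banaszek et al. (1999), is to maximize the likelihood over the states with fewer than $N$ photons. Artiles, Gill and Guţă (2005) studied this as a sieve estimator. They proved consistency when $N$ grows slowly enough, assuming that the $\chi^2$ distance from the true distribution to the sieve tends to zero. They expected the assumption to cover the states of practical interest and asked for a condition with a physical meaning. They also suggested sieves built on other bases, and Bayesian methods.

The assumption turns out to be restrictive. It fails for thermal light with more than half a photon on average, and for light squeezed by more than a factor two in variance, about 3 dB. One would like to replace it by approximation in trace norm, which is available for every state in every basis. The obstacle is that a likelihood responds to the logarithm of a density. With ideal detectors the densities have interference zeros, and at a given phase they may vanish on whole intervals. A state very close to the truth might therefore have a very poor likelihood.

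Our main result is that this does not happen when the true state has finite energy, that is, finite mean photon number. The Kullback–Leibler divergence from such a state to *any* other state is finite, and it tends to zero under trace norm convergence. It follows that maximum likelihood is consistent on every increasing sieve of entropy $o(n)$ which approximates the truth, and that every prior is consistent if its support contains the truth. The approximating states need no regularity and may themselves have infinite energy.

The condition cannot be weakened. At each state of infinite energy, one thermal state added to the number state sieves is selected infinitely often, and it is selected from some point on if the sieves grow slowly. The same thermal state captures the posterior of priors with full support. This concerns the validity of the method for general sieves. On convex sieves, comparison with a mixture can replace divergence assumptions (Pfanzagl, 1988), and we do not claim that the unmodified number state estimator fails at infinite energy.

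Two earlier papers are close to ours. Kahn (2009) obtained oracle inequalities for penalized likelihood over finite dimensional models. Naulet and Barat (2017) obtained posterior contraction rates for random series priors, with noisy detectors and pure states of subexponential decay in phase space. They left open the consistency of their coherent state prior, which we obtain at all pure states of finite energy. The usual upper bounds for the Kullback–Leibler divergence need a moment of the likelihood ratio (Wong and Shen, 1995) or the structure of a Gaussian mixture (Jia, Polyanskiy and Wu, 2023), and neither is available here. Consistency of all priors is also a property of this particular measurement. Freedman (1963) constructed a prior on the distributions on the integers which is inconsistent at a geometric law in its support. In optical terms, the corresponding statement for photon counting already fails at a thermal state.

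Section 2 describes the model and characterizes the $\chi^2$ assumption. Section 3 proves the divergence inequalities. Section 4 contains the counterexample and the consistency theorem, and Section 5 extends the latter to noisy detectors. We close with some remarks and open problems.

## 2. Physical background

### 2.1. The statistical problem

Let $\psi_0,\psi_1,\dots$ be the normalized Hermite functions; they satisfy $|\psi_k|\le1$ on $\mathbb R$. Put $\mathbf a=(\mathbf Q+i\mathbf P)/\sqrt2$ and $\mathbf N=\mathbf a^*\mathbf a$, and let $\mathbf E_N$ project onto the span of $\psi_0,\dots,\psi_{N-1}$. A state is a positive operator of trace one. The *number state sieve* $\mathcal Q_N$ consists of the states supported on the range of $\mathbf E_N$.

For a positive trace class operator $A$ with entries $A_{jk}=\langle\psi_j,A\psi_k\rangle$, write
$$q_A(x,\phi)=\sum_{j,k}A_{jk}\,\psi_j(x)\psi_k(x)e^{-i(j-k)\phi}.$$
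A pointwise version is fixed in Section 2.3. For a state $\rho$, the function $q_\rho(\cdot,\phi)$ is the density of the quadrature $\mathbf Q\cos\phi+\mathbf P\sin\phi$.

We observe i.i.d. pairs $(X_\ell,\Phi_\ell)$, with $\Phi_\ell$ uniform on $[0,\pi]$ and $X_\ell$ drawn from $q_\rho(\cdot,\Phi_\ell)$. Their law is $P_\rho$, and the likelihood is $L_n(\tau)=\prod_{\ell\le n}q_\tau(X_\ell,\Phi_\ell)$. Since $q_A(x,\phi+\pi)=q_A(-x,\phi)$, we may integrate over the full circle, against $d\mu=dx\,d\phi/2\pi$. Define
$$K(\rho,\tau)=\int q_\rho\log\frac{q_\rho}{q_\tau}\,d\mu,\qquad \bar n(\rho)=\sum_k k\rho_{kk},\qquad m(\tau)=\min\Big\{m:\sum_{k<m}\tau_{kk}\ge\tfrac12\Big\}.$$
Thus $\bar n(\rho)$ is the mean photon number, and $\int x^2q_\rho\,d\mu=\bar n(\rho)+\frac12$. The number $m(\tau)$ is one plus the median photon number and is finite for every state.

Unless otherwise indicated, $C$ denotes an absolute constant which may change from line to line. We use four facts.

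First, Mehler's formula gives, for $s>0$ and real $x,y$,
$$\sum_k e^{-2sk}|\psi_k(x+iy)|^2=\big(\pi(1-e^{-4s})\big)^{-1/2}\exp(-x^2\tanh s+y^2\coth s).\tag{1}$$
So the thermal state of inverse temperature $\beta$ has density proportional to $e^{-x^2\tanh(\beta/2)}$. Every $\tau\in\mathcal Q_N$ satisfies $\tau\le e^{\beta N}e^{-\beta\mathbf N}$, whence
$$q_\tau\le C_\beta\, e^{\beta N-x^2\tanh(\beta/2)}\quad(\beta>0),\qquad\text{and in particular}\qquad q_\tau\le2^Ne^{-x^2/3}.\tag{2}$$

Second,
$$\int q_A^2\,d\mu\le C(\operatorname{Tr}A)^2.\tag{3}$$
Indeed, by Plancherel's theorem the left side is a constant times $\int_{\mathbb R^2}|\widetilde W_A(\xi)|^2|\xi|^{-1}d\xi$, where $\widetilde W_A$ is the Fourier transform of the Wigner function. Both $\|\widetilde W_A\|_\infty$ and $\|\widetilde W_A\|_2$ are at most $C\operatorname{Tr}A$.

The other two facts come from Artiles et al. (2005, Section 3). Matrix entries are expectations of bounded continuous pattern functions, and entrywise convergence of states to a state implies trace norm convergence. Hence
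$$P_{\tau_i}\to P_\rho\ \text{weakly}\quad\Longrightarrow\quad\|\tau_i-\rho\|_1\to0.\tag{4}$$
Finally, let $H_B(\delta,\mathcal Q)$ be the logarithm of the least number of operator intervals $[\tau^L,\tau^U]$ with $\|\tau^U-\tau^L\|_1\le\delta$ needed to cover $\mathcal Q$. For $\delta\le\frac12$,
$$H_B(\delta,\mathcal Q_N)\le CN^2\log(N/\delta).\tag{5}$$
By unitary invariance, the same holds for the states on any $N$-dimensional subspace.

### 2.2. The $\chi^2$ assumption

The hypothesis of Artiles et al. is that $\chi_N(\rho)=\inf_{\tau\in\mathcal Q_N}\int q_\rho^2/q_\tau\,d\mu-1$ tends to zero. This is a Gaussian tail condition.

**Proposition 1.** *If $\int q_\rho^2\,e^{x^2}(1+x^2)^{-l}d\mu<\infty$ for some integer $l\ge0$, then $\chi_N(\rho)\to0$. Otherwise $\chi_N(\rho)=\infty$ for every $N$.*

*Proof.* For $\tau\in\mathcal Q_N$ we have $q_\tau\le C_N(1+x^2)^Ne^{-x^2}$, which gives the second claim. For the first, let $\sigma$ be the uniform mixture of $\psi_0,\dots,\psi_l$, so that $q_\sigma\ge c_l(1+x^2)^le^{-x^2}$ with $c_l>0$. Choose normalized truncations $\rho_j$ of $\rho$ with $q_{\rho_j}\to q_\rho$ almost everywhere. By dominated convergence, for $0<t<1$,
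$$\lim_j\int\frac{q_\rho^2}{(1-t)q_{\rho_j}+tq_\sigma}\,d\mu\le\frac1{1-t}.$$
Let $t\to0$. ∎

The integral diverges for any Gaussian state with a quadrature variance above $1$, twice that of the vacuum. This gives the examples of the introduction.

### 2.3. Complex phases

Photon numbers are nonnegative, so amplitudes extend analytically in the phase. For $|z|<1$ define the vector
$$u_A(x,z)=\sum_kz^k\psi_k(x)\,A^{1/2}\psi_k .$$
By (1) it is holomorphic in $x\in\mathbb C$ as well as in $z$. With $A^{(s)}=e^{-s\mathbf N}Ae^{-s\mathbf N}$ we have $q_{A^{(s)}}(x,\phi)=\|u_A(x,e^{-s+i\phi})\|^2$ for real $x$.

For real $x$, the function $u_A(x,\cdot)$ lies in the vector valued Hardy space $H^2$, with squared norm $\sum_kA_{kk}\psi_k(x)^2\le\operatorname{Tr}A$. Its boundary values have squared norm $q_A$. We use the version $q_A=\liminf_jq_{A^{(1/j)}}$, which is jointly measurable and everywhere monotone in $A$.

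Let $\mathsf P_s$ be Poisson convolution in $\phi$ at radius $e^{-s}$, and put
$$g_\tau=\log_+(1/q_\tau).$$
For $\tau\ge0$ with $\operatorname{Tr}\tau\le1$, and $0<s\le1$,
$$\log q_{\tau^{(s)}}\le\mathsf P_s\log q_\tau,\qquad\mathsf P_sg_\tau\le-\log q_{\tau^{(s)}}+\log(4/s).\tag{6}$$
The first inequality is Jensen's inequality for $H^2$, applied to $\langle e,u_\tau(x,\cdot)\rangle$ for unit vectors $e$. The second follows from it, since
$$\mathsf P_s\log_+q_\tau\le\log(1+\mathsf P_sq_\tau)\le\log\frac2{1-e^{-s}}.$$

That a one-sided spectrum forces an integrable logarithm is classical, and was brought into quantum mechanics by Khalfin (1958). It controls $g_\tau$ along lines of constant $x$. Our task is to control it against $q_\rho$, which can concentrate near moving points.

## 3. Divergence inequalities

We first integrate $g_\tau$ against coherent states, then reduce bounded photon number to that case, and finally sum over dyadic ranges of photon numbers.

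### 3.1. Coherent states

**Lemma 1.** *If $\tau\ge0$, $\operatorname{Tr}\tau\le1$ and $\tau_{kk}>0$, then*
$$\int e^{-x^2}g_\tau\,d\mu\le C\big(1+k+\log(1/\tau_{kk})\big).$$

*Proof.* Take $s=\log2$. The mean of $q_{\tau^{(s)}}(x,\cdot)$ is at least $4^{-k}\tau_{kk}\psi_k(x)^2$, so some phase attains at least this value. Apply (6) at that phase. The Poisson kernel is at least $1/3$, so
$$\int g_\tau(x,\phi)\frac{d\phi}{2\pi}\le3\big(C+k\log4-\log\tau_{kk}-\log\psi_k(x)^2\big).$$
This suffices for $k=0$. For $k\ge1$, write $\psi_k=\psi_0\,(2^k/k!)^{1/2}\prod_j(x-x_j)$. By Sturm comparison the zeros $x_j$ are at least $\pi/\sqrt{2k+1}$ apart. The $j$th nearest zero to $x$ is therefore at distance at least $(j-1)\pi/(2\sqrt{2k+1})$. If $d(x)$ is the distance to the nearest one, then
$$|\psi_k(x)|\ge\psi_0(x)\,d(x)\Big(\frac{2^k}{k!}\Big)^{1/2}(k-1)!\Big(\frac{\pi}{2\sqrt{2k+1}}\Big)^{k-1}\ge e^{-Ck}\psi_0(x)\,d(x).$$
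Since $\int\log_+(1/d(x))\,dx\le2k$, the lemma follows. ∎

The coherent state centred at $\zeta=(a,b)$ has density
$$\gamma_\zeta(x,\phi)=\pi^{-1/2}\exp\big(-(x-a\cos\phi-b\sin\phi)^2\big).$$
For an integer $m\ge1$, let $\mathcal T_m$ be the set of $\tau\ge0$ with $\operatorname{Tr}\tau\le1$ and $\operatorname{Tr}(\tau\mathbf E_m)\ge e^{-2m}$.

**Lemma 2.** *For $\tau\in\mathcal T_m$, $\zeta\in\mathbb R^2$ and $T\ge\sqrt m$,*
$$\int\gamma_\zeta\, g_\tau\,d\mu\le C(m+|\zeta|^2),\qquad\int_{|x|\le T}\gamma_\zeta\, g_\tau\,d\mu\le CT^2 .$$

*Proof.* For $0<\lambda\le1$ and real $a,b$, let $(Uf)(y)=\lambda^{1/2}e^{-ib\lambda y}f(a+\lambda y)$. Set
$$\tilde\tau=U\tau U^*,\qquad\Lambda=(m+a^2)\lambda^{-2}+\lambda^2b^2.$$
The operator $U^*\mathbf aU=\big(\lambda^{-1}(\mathbf Q-a)+i\lambda(\mathbf P-b)\big)/\sqrt2$ maps the range of $\mathbf E_l$ into that of $\mathbf E_{l+1}$. For $l\le2m$ its squared norm there is at most $C_0\Lambda$, with $C_0\ge1$ absolute. Thus $\|\mathbf a^mU\mathbf E_m\|^2\le(C_0\Lambda)^m$.

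For $J\ge2m$ we have $\|\mathbf a^mf\|^2\ge(J/2)^m\|(1-\mathbf E_J)f\|^2$. Taking $J=\lceil8e^2C_0\Lambda\rceil$ gives $\|(1-\mathbf E_J)U\mathbf E_m\|\le e^{-m}/2$. In Hilbert–Schmidt norm it follows that
$$e^{-m}\le\|\mathbf E_m\tau^{1/2}\|_2\le\|\mathbf E_JU\tau^{1/2}\|_2+e^{-m}/2 .$$
So $\tilde\tau_{kk}\ge e^{-2m}/(4J)$ for some $k<J$, and Lemma 1 yields
$$\int e^{-x^2}g_{\tilde\tau}\,d\mu\le C\Lambda.\tag{7}$$
With $\lambda=1$ this is the first assertion, which implies the second when $|\zeta|\le4T$.

For the remaining case, use the rotation invariance of $\mathcal T_m$ to assume $\zeta=(0,b)$ with $b>4T$. Where $|x|\le T$ and $|b\sin\phi|>2T$ we have $\gamma_\zeta\le\gamma_0$, so this region contributes at most $Cm$. Put $\lambda^2=4T/b$. The other phases lie in the interval $I=\{|\phi|\le\arctan\lambda^2\}$ or in $I+\pi$, and by symmetry it is enough to treat $I$.

For $|\theta|\le\pi/4$ define $\phi\in I$ and $v>0$ by $v(\cos\phi,\sin\phi)=(\lambda^{-1}\cos\theta,\lambda\sin\theta)$. Then
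$$\max\{1,(\sqrt2\lambda)^{-1}\}\le v\le\lambda^{-1}.$$
With $y=v(x-a\cos\phi-b\sin\phi)$ we have $q_{\tilde\tau}(y,\theta)=q_\tau(x,\phi)/v$ and $dy\,d\theta=v^3dx\,d\phi$. In particular $g_{\tilde\tau}(y,\theta)\ge g_\tau(x,\phi)$. So (7) gives, for every real $a$,
$$\frac1\lambda\int_I\!\int\mathbf 1\{|x-b\sin\phi-a\cos\phi|\le\lambda\}\,g_\tau\,dx\,d\phi\le C\lambda^2\Lambda\le C(T^2+a^2).$$
Integrate this against $e^{-a^2/4}da$. For fixed $t=x-b\sin\phi$, the indicator confines $a$ to an interval of length at least $2\lambda$, on which $a^2/4\le(|t|+1)^2/2\le t^2+1$. We obtain $\int_I\int e^{-t^2}g_\tau\,dx\,d\phi\le CT^2$. ∎

Put $\omega(x)=(m+x^2)^{-1/4}$. Then $\omega\le C\sum_TT^{-1/2}\mathbf 1\{|x|\le T\}$, where $T$ runs over $2^i\sqrt m$, $i\ge0$. Using the smaller of the two bounds of Lemma 2 in each term, we get
$$\int\omega\,\gamma_\zeta\, g_\tau\,d\mu\le C(m+|\zeta|^2)^{3/4},\qquad\tau\in\mathcal T_m.\tag{8}$$
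Averaging the first bound over a centred Gaussian $\zeta$ with covariance $\frac52$ times the identity gives
$$\int e^{-x^2/6}g_\tau\,d\mu\le Cm,\qquad\tau\in\mathcal T_m.\tag{9}$$

### 3.2. General states

A state with $R^2$ photons can have fringes of width $1/R$, while coherent states have width one. The next lemma, a standard kind of estimate in potential theory, lets us pass between scales. Write $\mathsf A_rf(x)$ for the mean of $f$ over $[x-r,x+r]$.

**Lemma 3.** *Let $V\ge0$ be superharmonic on the disc of radius $h$ about a real point $x$. For $0<r\le r'\le h/4$,*
$$\mathsf A_rV(x)\le C\,\frac{\log(h/r)}{\log(h/r')}\,\mathsf A_{r'}V(x).$$

*Proof.* Take $x=0$ and $h=1$. By the Riesz decomposition it suffices to treat nonnegative harmonic functions and the Green functions $G_w(y)=\log\big(|1-\bar wy|/|y-w|\big)$. Harnack's inequality on the disc of radius $2r'$ handles the former, and also $G_w$ for $|w|\ge2r'$. If $|w|<2r'$, then $\mathsf A_rG_w(0)\le\log(2e/r)$, while on $[-r',r']$ we have $G_w\ge\log\big(7/(24r')\big)\ge C^{-1}\log(1/r')$. ∎

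We apply this twice, at two different complex phases. Each time the ratio of logarithms is bounded, so no factor $\log R$ is lost.

**Lemma 4.** *Let $\tau$ be a state and $m=m(\tau)$. Let $R^2\ge\max(m,4^{24})$ be an integer. Then for every $A\in\mathcal Q_{R^2}$,*
$$\int\omega\,q_A\,g_\tau\,d\mu\le CR^{3/2}.$$

*Proof. Step 1: a slowly varying majorant.* Let $B=\sum_{j\ge0}(2R^2)^{-j}\mathbf a^jA\,\mathbf a^{*j}$. It is supported on the range of $\mathbf E_{R^2}$, and
$$A\le B,\qquad\operatorname{Tr}B\le2,\qquad\mathbf aB\mathbf a^*\le2R^2B.$$
Write $B=\sum_i|e_i\rangle\langle e_i|$ and $f_i=e^{-i\phi\mathbf N}e_i$, so that $q_B=\sum_i|f_i|^2$. Since $\partial_x+x=\sqrt2\,\mathbf a$,
$$\sum_i|(\partial_x+x)f_i|^2=2q_{\mathbf aB\mathbf a^*}\le4R^2q_B .$$
Hence $S=\sum_i\bar f_i(\partial_x+x)f_i$ satisfies $|S|\le2Rq_B$. Differentiation and the Schrödinger equation give
$$\partial_xq_B+2xq_B=2\operatorname{Re}S,\qquad\partial_\phi q_B=-\partial_x\operatorname{Im}S .$$
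Let $\kappa_r(x)=e^{-|x|/r}/(2r)$ and $w_r=\kappa_r*q_B$, the convolution being in $x$. As $|\kappa_r'|=\kappa_r/r$,
$$|\partial_xw_r|\le w_r/r,\qquad|\partial_\phi w_r|\le2Rw_r/r.\tag{10}$$
Moreover $\log(e^{x^2}q_B)$ is $4R$-Lipschitz in $x$. So $q_B(\cdot,\phi)\ge e^{-5}q_B(x,\phi)$ on the interval of length $1/R$ which starts at $x$ and points towards the origin. Therefore $q_A\le q_B\le Cw_{1/R}$.

For nonzero $\sigma\ge0$ with $\operatorname{Tr}\sigma\le1$, set
$$\mathcal I(r,\sigma)=\int\omega\,w_r\,g_\sigma\,d\mu .$$
We must bound $\mathcal I(1/R,\tau)$.

*Step 2: change of scale.* Let $(r,r')$ be $(R^{-1},R^{-1/3})$ or $(R^{-1/3},1)$, and let $s=r/R$. We claim that
$$\mathcal I(r,\sigma)\le C\big(R^{3/2}+\mathcal I(r',\sigma^{(s)})\big).\tag{11}$$
The kernel of $\mathsf P_s$ gives mass at least $1/C$ to $[-s,s]$, so (10) implies $w_r\le C\mathsf P_sw_r$. By the symmetry of the kernel and (6),
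$$\mathcal I(r,\sigma)\le C\int\omega\,w_r\,\mathsf P_sg_\sigma\,d\mu\le C\big(\log R+\mathcal I(r,\sigma^{(s)})\big).$$

Put $h=R^{1/4}r^{1/2}$. On the strip $|\operatorname{Im}x|\le h$, formula (1) gives
$$\log\|u_\sigma(x,e^{-s+i\phi})\|^2\le\log(1/s)+2h^2/s\le3R^{3/2}.$$
For fixed $\phi$, the function $V=3R^{3/2}-\log\|u_\sigma(\cdot,e^{-s+i\phi})\|^2$ is thus nonnegative and superharmonic on the strip. Writing $g=g_{\sigma^{(s)}}$, we have $g\le V\le g+3R^{3/2}$ on the real axis. In both cases $h/r'=R^{1/12}\ge4$ and $h/r\le R^{3/4}$. Lemma 3 therefore gives
$$\mathsf A_rg\le C(R^{3/2}+\mathsf A_{r'}g).$$

Since $|\omega'|\le\omega/4$, (10) gives $\omega w_r\le C\mathsf A_r(\omega w_r)$. Since $r\le r'/2$, we have $\kappa_{r'}*\kappa_r\le2\kappa_{r'}$, and hence $\mathsf A_{r'}(\omega w_r)\le C\omega w_{r'}$. The averaging operators are symmetric, so
$$\mathcal I(r,\sigma^{(s)})\le C\int\omega w_r\,\mathsf A_rg\,d\mu\le CR^{3/2}+C\int\mathsf A_{r'}(\omega w_r)\,g\,d\mu\le C\big(R^{3/2}+\mathcal I(r',\sigma^{(s)})\big).$$
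This proves (11).

*Step 3: unit scale.* Two applications of (11) reduce the problem to bounding $\mathcal I(1,\tau^{(s)})$ with $s=R^{-2}+R^{-4/3}\le1$. Here $\tau^{(s)}\in\mathcal T_m$, because $\operatorname{Tr}(\tau^{(s)}\mathbf E_m)\ge\frac12e^{-2(m-1)}$.

Let $\varphi$ be the standard normal density. The Husimi function $H$ of $B$ is its Wigner function convolved with a centred Gaussian of variance $\frac12$ in each coordinate. It is nonnegative, and $\int\gamma_\zeta H(\zeta)\,d\zeta=q_B*\varphi$. If $Z$ is standard normal in the plane and $E$ is an independent exponential variable of mean $2$, every projection of $\sqrt E\,Z$ has density $\kappa_1$. Convolving $H$ with the law of $\sqrt E\,Z$ gives a positive measure $\nu$ with
$$\int\gamma_\zeta\,d\nu=w_1*\varphi,\qquad\nu(\mathbb R^2)\le2,\qquad\int|\zeta|^2d\nu\le CR^2 .$$
By (10), $w_1\le Cw_1*\varphi$. So (8) and Jensen's inequality give
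$$\mathcal I(1,\tau^{(s)})\le C\int(m+|\zeta|^2)^{3/4}d\nu\le CR^{3/2}.\qquad∎$$

The weight $\omega$ now allows the dyadic pieces to be summed with no loss.

**Theorem 1.** *There is an absolute constant $C$ such that, for every positive trace class operator $A$ and every state $\tau$,*
$$\int q_A\log_+(1/q_\tau)\,d\mu\le C\sum_k\big(k+m(\tau)\big)A_{kk}.$$

*Proof.* Let $m=m(\tau)$, $R_0^2=\max(m,4^{24})$, $R_j=2^jR_0$ for $j\ge0$, and $R_{-1}=0$. Let $A_j$ be the compression of $A$ to the levels $R_{j-1}^2\le k<R_j^2$. Splitting the series for $u_A$ gives $q_A^{1/2}\le\sum_jq_{A_j}^{1/2}$ almost everywhere.

We have $\sum_{j:\,3R_j\ge|x|}R_j^{-1/2}\le C\omega(x)$, and we apply the Cauchy–Schwarz inequality to these terms. For the others $|x|>3R_j$, and (2) gives $q_{A_j}\le e^{-R_j^2/2}e^{-x^2/6}\operatorname{Tr}A$. Hence
$$q_A\le C\,\omega\sum_jR_j^{1/2}q_{A_j}+Ce^{-x^2/6}\operatorname{Tr}A .$$
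By Lemma 4 and (9), the integral against $g_\tau$ is at most $C\sum_jR_j^2\operatorname{Tr}A_j+Cm\operatorname{Tr}A$. On the $j$th block of levels, $R_j^2\le C(k+m)$. ∎

### 3.3. Kullback–Leibler divergence

**Theorem 2.** *For all states $\rho$ and $\tau$, with $\Delta=(\rho^{1/2}-\tau^{1/2})^2$,*
$$K(\rho,\tau)\le C\big(\bar n(\rho)+m(\tau)\big),\tag{12}$$
$$K(\rho,\tau)\le C\sum_k\big(k+m(\tau)\big)\Delta_{kk}.\tag{13}$$
*If $\bar n(\rho)<\infty$, then $K(\rho,\tau_i)\to0$ for every sequence of states with $\|\tau_i-\rho\|_1\to0$.*

Both terms in (12) have the right order. The divergence between the vacuum and a coherent state, in either direction, equals the mean photon number $|\zeta|^2/2$ of the latter.

*Proof.* We have $K(\rho,\tau)\le\int(q_\rho^2+q_\rho g_\tau)\,d\mu$, so (12) follows from (3) and Theorem 1.

For (13), put $D=(\sqrt{q_\rho}-\sqrt{q_\tau})^2$. The triangle inequality for $u_\rho-u_\tau$ gives $D\le q_\Delta$. The function $q_\rho\log(q_\rho/q_\tau)-q_\rho+q_\tau$ has integral $K(\rho,\tau)$. Where $q_\rho\le4q_\tau$ it is at most $(q_\rho-q_\tau)^2/q_\tau\le9D$. Elsewhere $q_\rho\le4D$, and it is at most $4D\log(4D/q_\tau)$. So it is bounded by $Cq_\Delta(1+q_\Delta+g_\tau)$. Apply (3), Theorem 1 and $\operatorname{Tr}\Delta\le2$.

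Now let $\bar n(\rho)<\infty$ and $\tau_i\to\rho$. Write $q_i=q_{\tau_i}$ and $g_i=g_{\tau_i}$, and note that $m(\tau_i)$ is bounded. The inequality $|f(x)|^2\le\|f\|\|f'\|\le\langle f,(\mathbf N+1)f\rangle$ gives
$$\|u_A(x,z)\|^2\le\sum_k(k+1)A_{kk},\qquad x\in\mathbb R,\ |z|\le1.$$
Applied to the tails of $\rho$, this shows that the series for $u_\rho$ converges uniformly. Thus $q_\rho$ is continuous and vanishes at infinity, and $q_{\rho^{(s)}}\to q_\rho$ uniformly as $s\to0$. By Theorem 1, $q_\rho\log q_\rho$ and $q_\rho\log q_i$ are integrable.

For $\delta>0$, the function $f=(q_\rho-\delta)_+$ is continuous and supported in some band $|x|\le T$. We have
$$-\int q_\rho\log q_i\,d\mu\le-\int f\log q_i\,d\mu+\int\min(q_\rho,\delta)\,g_i\,d\mu.\tag{14}$$
Let $\rho'$ and $\rho''$ be the compressions of $\rho$ to the levels $k<M$ and $k\ge M$. Then $q_\rho\le2q_{\rho'}+2q_{\rho''}$, so by (2)
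$$\min(q_\rho,\delta)\le2q_{\rho''}+(2^{M+1}\delta)^{1/2}e^{-x^2/6}.$$
Use Theorem 1 and (9), choosing first $M$ large and then $\delta$ small. The last term of (14) tends to zero with $\delta$, uniformly in $i$.

For the other term, (6) gives
$$-\int f\log q_i\,d\mu\le-\int f\log q_{\tau_i^{(s)}}\,d\mu+\|\mathsf P_sf-f\|_\infty\int_{|x|\le T}|\log q_i|\,d\mu .$$
The final integral is bounded in $i$, by (9) and $|\log q_i|\le q_i+g_i$. For small $s$ we have $q_{\rho^{(s)}}\ge\delta/2$ on the support of $f$, and for fixed $s$ we have $q_{\tau_i^{(s)}}\to q_{\rho^{(s)}}$ uniformly. Letting $i\to\infty$ and then $s\to0$,
$$\limsup_i\Big(-\int f\log q_i\,d\mu\Big)\le-\int f\log q_\rho\,d\mu .$$
Insert this in (14) and let $\delta\to0$. By dominated convergence, $\limsup_iK(\rho,\tau_i)\le0$. ∎

With a higher moment on both states we obtain the exact order of the modulus of continuity.

**Corollary 1.** *Fix $p>1$ and $M\ge2$. Take the supremum of $K(\rho,\tau)$ over pairs with $\|\rho-\tau\|_1\le\varepsilon$, where both states satisfy $\sum_k(k+1)^p\rho_{kk}\le M$. As $\varepsilon\to0$, it lies between two positive multiples of $\varepsilon^{1-1/p}$, with constants depending on $p$ and $M$.*

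*Proof.* We have $m(\tau)\le(2M)^{1/p}$ and $\Delta_{kk}\le2(\rho_{kk}+\tau_{kk})$. Also $\operatorname{Tr}\Delta\le\|\rho-\tau\|_1$ (Powers and Størmer, 1970). Hölder's inequality in (13) gives the upper bound.

For the lower bound let $t=\varepsilon/2$ and $k+1=\lfloor t^{-1/p}\rfloor$. Let $\tau$ be the vacuum and $\rho=(1-t)\tau+t|\psi_k\rangle\langle\psi_k|$. For any probability density $f$,
$$K(\rho,\tau)\ge\int q_\rho\log(f/q_\tau)\,d\mu.\tag{15}$$
Take $f=(1-t)q_\tau+t\varphi$, so that $f/q_\tau\ge\max(1-t,\;te^{x^2/2}/\sqrt2)$. Then
$$K(\rho,\tau)\ge(1-t)\log(1-t)+t\big(k/2+\log(t/\sqrt2)\big),$$
which has order $t^{1-1/p}$. ∎

## 4. Density matrix estimation

Call an increasing sequence $\mathcal Q(n)$ of sets of states an *admissible sieve* if $H_B(\delta,\mathcal Q(n))=o(n)$ for every $\delta>0$. By (5), this includes any increasing family of states on subspaces of dimension $N(n)$ with $N(n)^2\log N(n)=o(n)$, in any basis and with any constraint on the rank. A *sieve maximum likelihood* (SML) estimator is an element of $\mathcal Q(n)$ whose likelihood is at least half the supremum over $\mathcal Q(n)$.

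An estimator is *strongly consistent* at $\rho$ if it converges to $\rho$ in trace norm almost surely. A prior is strongly consistent at $\rho$ if the posterior probability of every trace norm ball about $\rho$ tends to one almost surely.

### 4.1. States of infinite energy

For $\tau\in\bigcup_N\mathcal Q_N$, let $N(\tau)$ be the least $N$ with $\tau\in\mathcal Q_N$.

**Theorem 3.** *Let the true state satisfy $\bar n(\rho)=\infty$, and let $\sigma$ be any thermal state, of inverse temperature $0<\beta<\infty$.*

*(a) If $N(n)^2\log N(n)=o(n)$, then almost surely the SML estimator on $\mathcal Q_{N(n)}\cup\{\sigma\}$ equals $\sigma$ for infinitely many $n$. There is a sequence $N_0(n)\uparrow\infty$, depending on $\rho$, such that for $N(n)\le N_0(n)$ it almost surely equals $\sigma$ for all large $n$.*

*(b) Let $\Pi=(1-t)\Pi_0+t\delta_\sigma$, where $0<t<1$ and $\Pi_0$ is a prior on $\bigcup_N\mathcal Q_N$ with $\int e^{\beta'N(\tau)}d\Pi_0<\infty$ for some $\beta'>\beta$. Then the posterior probability of $\sigma$ has upper limit one almost surely. For some such $\Pi_0$ with full support, depending on $\rho$ and $\sigma$, it converges to one almost surely.*

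*Proof.* Fix $\beta'>\beta$. In this proof constants may depend on $\beta$ and $\beta'$. By (2) there is $c>0$ such that
$$q_\tau\le Cq_\sigma\,e^{\beta'N(\tau)-cx^2}.\tag{16}$$
Put $Z_n=1+X_n^2$ and $S_n=\sum_{\ell\le n}Z_\ell\ge n$. We have $\log(q_\rho/q_\sigma)\le q_\rho+C(1+x^2)$. So (3) and the strong law give, almost surely for large $n$,
$$L_n(\rho)\le e^{CS_n}L_n(\sigma).\tag{17}$$

Since $\mathbb EZ_1=\infty$, a result of Kesten (1971) gives
$$\limsup_nZ_n/S_{n-1}=\infty\quad\text{almost surely}.\tag{18}$$
We include a short proof. Let $G(y)=\mathbb P(Z_1>y)$ and $F(y)=\int_0^yG=\mathbb E\min(Z_1,y)$, which tends to infinity. Fix $D>0$ and consider the event that $Z_n\le DS_{n-1}$ for all large $n$. On this event $\sum_nG(DS_{n-1})<\infty$ almost surely, by the conditional Borel–Cantelli lemma. These terms are the conditional means of the nonnegative variables
$$\xi_n=\min(Z_n,DS_{n-1})\,(G/F)(DS_{n-1}),$$
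so $\sum_n\xi_n<\infty$ there as well. But $G/F$ is nonincreasing, so on this event $D\xi_n\ge\log F(DS_n)-\log F(DS_{n-1})$ for large $n$, and the sum diverges. The event is therefore null, which proves (18).

(a) Cover $\mathcal Q_{N(n)}$ by $e^{o(n)}$ brackets of size $\frac12$. Their upper ends are positive and have trace at most $\frac32$. Markov's inequality and the Borel–Cantelli lemma give
$$\sup_{\tau\in\mathcal Q_{N(n)}}L_{n-1}(\tau)\le e^nL_{n-1}(\rho)$$
for all large $n$. Use (17) for the first $n-1$ observations and (16) for the last:
$$\sup_{\tau\in\mathcal Q_{N(n)}}L_n(\tau)/L_n(\sigma)\le\exp(CS_{n-1}-cZ_n).\tag{19}$$
By (18), the right side has lower limit zero.

Since $S_n/n\to\infty$, there are deterministic integers $1\le N_0(n)\uparrow\infty$ with $S_n/(nN_0(n))\to\infty$ almost surely. Using (16) for all the observations gives
$$\sup_{\tau\in\mathcal Q_{N_0(n)}}L_n(\tau)/L_n(\sigma)\le\exp\big(CnN_0(n)-cS_n\big)\to0.\tag{20}$$

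(b) The sequence $\int e^{\beta'N(\tau)}L_n(\tau)/L_n(\rho)\,d\Pi_0(\tau)$ is a nonnegative supermartingale, so it is almost surely bounded. By (16) and (17), $\int L_n\,d\Pi_0/L_n(\sigma)$ is at most a finite random multiple of the right side of (19). This proves the first claim.

For the second, choose $B_n\ge1$ with $\mathbb P\big(L_n(\rho)>B_nL_n(\sigma)\big)\le n^{-2}$. Let $\Pi_0$ mix the uniform distributions on the sets $\mathcal Q_N$ with positive weights $\pi_N$ such that
$$\pi_N\le e^{-N^2}\ \ (N\ge2),\qquad\sum_{N>N_0(n)}\pi_N\le(n^3B_n)^{-1}\ \ (n\ge1).$$
This is possible because each $N$ exceeds $N_0(n)$ for only finitely many $n$. The prior has full support. By Markov's inequality and the Borel–Cantelli lemma, the states outside $\mathcal Q_{N_0(n)}$ eventually contribute at most $L_n(\rho)/(nB_n)\le L_n(\sigma)/n$ to $\int L_n\,d\Pi_0$. The others contribute $o(L_n(\sigma))$ by (20). ∎

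### 4.2. The exact condition for consistency

**Theorem 4.** *For a state $\rho$ the following are equivalent.*

1. *The mean photon number $\bar n(\rho)$ is finite.*
2. *$K(\rho,\tau)<\infty$ for every state $\tau$.*
3. *$K(\rho,\tau)\to0$ as $\|\tau-\rho\|_1\to0$.*
4. *SML estimators are strongly consistent at $\rho$ on every admissible sieve whose union has $\rho$ in its trace norm closure.*
5. *Every prior with $\rho$ in its trace norm support is strongly consistent at $\rho$.*

*Proof.* Theorem 2 shows that 1 implies 2 and 3. If 1 fails, then 2 fails by (15), with $\tau$ the vacuum and $f=\varphi$, and 4 and 5 fail by Theorem 3. It remains to deduce 4 and 5 from 3, which is done by standard arguments.

The theorem of Schwartz (1965) states that if $\Pi\{\tau:K(\rho,\tau)<\varepsilon\}>0$ for all $\varepsilon>0$, then the posterior probability of every weak neighbourhood of $P_\rho$ tends to one almost surely. Under 3, each of these sets contains a trace norm ball about $\rho$, so it has positive prior mass. By (4), each such ball contains all the states whose laws lie in some weak neighbourhood of $P_\rho$. This proves 5.

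For 4, fix $\varepsilon>0$. By (4) there is $c\in(0,1)$ such that $\int\sqrt{q_\rho q_\tau}\,d\mu\le1-c$ whenever $\|\tau-\rho\|_1\ge\varepsilon$. Cover $\mathcal Q(n)$ by $e^{o(n)}$ brackets of size $c^2/4$. If a bracket contains such a $\tau$, then
$$\int\sqrt{q_\rho\, q_{\tau^U}}\,d\mu\le1-c+\big(\operatorname{Tr}(\tau^U-\tau)\big)^{1/2}\le1-c/2 .$$
Markov's inequality gives $\mathbb P\big(L_n(\tau^U)\ge e^{-nc/2}L_n(\rho)\big)\le e^{-nc/4}$. So almost surely, for large $n$, every $\tau\in\mathcal Q(n)$ at distance at least $\varepsilon$ from $\rho$ has $L_n(\tau)\le e^{-nc/2}L_n(\rho)$.

By 3, the union of the sieve contains a fixed $\tau_*$ with $K(\rho,\tau_*)<c/4$. By the strong law, $L_n(\tau_*)\ge e^{-nc/4}L_n(\rho)$ for large $n$. The estimator is therefore eventually within $\varepsilon$ of $\rho$. ∎

The trace norm dominates the $L_2$ and supremum distances between Wigner functions (Artiles et al., 2005, Section 3.3). At states of finite energy, statements 4 and 5 therefore hold in these distances too.

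## 5. Noisy observations

A detector of known efficiency $0<\eta<1$ records $\sqrt\eta\,X+\sqrt{(1-\eta)/2}\,\xi$, where $\xi$ is an independent standard normal variable. The resulting law is that of an ideal measurement on the Bernoulli transformed state $\rho^\eta$ (Artiles et al., 2005, Section 4).

**Corollary 2.** *For every known efficiency $0<\eta<1$, Theorem 4 holds with likelihoods and divergences computed from the noisy observations.*

*Proof.* Noise does not increase $K$, so 1 implies 2 and 3. The characteristic function of the noise has no zeros, so weak convergence of the noisy laws implies that of the ideal laws, and (4) persists. The Bernoulli transformation preserves order and trace. Hence the deduction of 4 and 5 is unchanged.

The transformation also maps $\mathcal Q_N$ into itself, maps thermal states to thermal states, and multiplies $\bar n$ by $\eta$. If $\bar n(\rho)=\infty$, we may thus apply (15) and the first assertions of Theorem 3(a) and (b) to $\rho^\eta$. In (b), use a prior $\Pi_0$ of full support under which $N(\tau)$ has all exponential moments. ∎

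As an application, consider the coherent state prior of Naulet and Barat (2017). It normalizes the vector $\int e^{i\theta}\psi_\zeta\,\Gamma(d\zeta,d\theta)$, where $\psi_\zeta$ is the coherent vector at $\zeta$ and $\Gamma$ is a gamma process. Suppose that its base measure is finite and has full support.

Finite sums $\sum_jc_je^{i\theta_j}\psi_{\zeta_j}$ with $c_j>0$ are dense in $L^2(\mathbb R)$. With positive probability, $\Gamma$ gives masses close to the $c_j$ to small disjoint neighbourhoods of the points $(\zeta_j,\theta_j)$, and small total mass to the rest. The integrand is continuous and has norm one, so the random vector is then close to the given sum. Every pure state therefore lies in the support of this prior. It is strongly consistent at every pure state of finite mean photon number, for every known $0<\eta\le1$.

## 6. Concluding remarks

We have replaced a Gaussian tail assumption by finite mean photon number, and shown that nothing weaker serves for all admissible sieves or for all priors. Some related questions remain.

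- *Heterodyne detection.* Inequality (12) is false for this measurement. Let $\tau_R$ have Bargmann function proportional to $(1-\alpha^3/R^3)^l$, with $l=\lfloor R^2/10\rfloor$. This function is bounded by $e^{|\alpha|^2/10}$ and tends to $1$, so $\tau_R$ tends to the vacuum. Its heterodyne density is at most $(C/R)^{2l}$ on $|\alpha-R|\le1$. The divergence from the coherent state of amplitude $R$ is thus at least of order $R^2\log R$. We have not determined the condition which replaces finite energy there.

- *Several modes.* Our proof uses the zeros of Hermite functions and potential theory in one complex variable. We do not know whether Theorem 1 extends to several modes with independent phases.

- *Rates.* Corollary 1 assumes a moment bound on both states. It would be useful to know the modulus of continuity when only the true state is constrained.
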